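# Dimension-Free Unbiased Estimation of Nonlinear Ensemble Kalman–Bucy Filters with Local Interactions and Bounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vanilla and deterministic ensemble Kalman–Bucy filters (EnKBF) for a nonlinear diffusion on $d$ lattice sites over a fixed time interval. The coefficients are smooth, Lipschitz and of finite range, and the noise is additive. Our target is the mean-field EnKBF, which has infinitely many members, no time step and no localization. We assume that its gain is bounded in operator norm. We prove such a bound, uniformly in $d$, for linear models, for nonlinear models of any coupling strength under full linear observation, and for short horizons or strong dissipation. Under this assumption the filter's correlations decay exponentially in space. Moreover, each coordinate of its mean has an estimator that is exactly unbiased given the data, with variance and cost bounds independent of $d$. Mean square error $\epsilon^2$ costs $\mathcal O(\epsilon^{-2})$ per site in expectation for linear observations, and $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\delta})$ in probability for nonlinear ones. In contrast, even in a linear example, an unbiased estimator of bounded variance that sees the prior only through independent draws needs order $d$ of them. Our construction replaces the sample covariance by a statistic whose sampling error decays with distance. It is computed from correlated pairs of particles and the Jacobians of the model.

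## 1 Introduction

On a probability space $(\Omega,\mathcal F,\mathbb P)$, consider an observation process and a hidden signal in $\mathbb R^d$,

$$dY_t=h(X_t)\,dt+dV_t,\qquad dX_t=f(X_t)\,dt+\sigma\,dW_t,\qquad 0\le t\le T. \tag{1.1}$$

Here $Y_0=0$, and $X_0\sim\mathcal N(\mathcal M_0,\mathcal P_0)$ and the standard Brownian motions $V,W$ are independent. When $X$ is a field on a large grid, it is commonly estimated by the ensemble Kalman filter [13] or by its continuous-time version, the EnKBF. The EnKBF approximates a mean-field filter [4], which is the Kalman–Bucy filter when $f$ and $h$ are affine.

Relative to that limit, an implementation has three biases. Two come from the time step and the finite ensemble. The third comes from localization [17, 18]. A sample covariance from $N$ members has an error of order $N^{-1/2}$ in every entry, however distant the two sites, so distant entries have to be discarded.

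Álvarez, Chada and Jasra [1] proposed to remove the first two biases by randomization [20], building on the multilevel EnKBF [5]. For linear models they gave numerical evidence that mean square error (MSE) $\epsilon^2$ costs $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\delta})$. They left open the proof of unbiasedness and finite variance, the nonlinear case, and the use of localization. Since their motivation is high-dimensional filtering, these directions lead to one question. Can all three biases of a nonlinear EnKBF be removed at a cost per site that does not grow with $d$?

Several parts of this question have been studied. Antithetic multi-index methods treat particle systems of fixed dimension [14, 15, 21]. Localized filters for linear models are analysed in [7, 22]. For nonlinear models with complete and accurate observations, [11] bounds the distance from a localized EnKBF to the signal, rather than to the mean-field filter. Spatial decay of covariances for nonlinear lattice models without assimilation is proved in [6]. We know of no earlier dimension-free approximation, biased or unbiased, of the unlocalized nonlinear mean-field EnKBF on a lattice.

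We answer the question affirmatively on a fixed horizon, for smooth Lipschitz finite-range models whose mean-field gain is bounded in operator norm. The argument has three parts.

1. Randomizing an ordinary localized EnKBF cannot succeed. In a linear example, any unbiased estimator of bounded variance that uses only independent draws from the prior needs order $d$ of them (Proposition 2.2).
2. The mean-field gain is the conditional mean of a random matrix which, when the gain is bounded, decays exponentially off the diagonal in every realization (Theorem 2.1). Averaging $N$ such matrices gives error $N^{-1/2}$ per site for every $d$, even without localization (Theorem 2.2).
3. Randomizing the time step, ensemble size and window radius of this new filter removes all three biases (Theorem 3.2). The expected cost is finite when $h$ is affine.

Section 2 presents the model and the new filter. Section 3 gives the unbiased estimator and its cost, and Section 4 concludes. The remaining proofs are in the Appendix.

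## 2 Model and Background

### 2.1 Lattice Models

Coordinates are indexed by a set $\mathcal V\subset\mathbb Z^D$ of $d$ sites, and $|u-v|$ is the sup-distance. We write $\|\cdot\|$ for the operator norm, $\nabla f$ for the Jacobian matrix, and $Q=\sigma\sigma^\top$. We estimate the expectation of a field $\varphi:\mathbb R^d\to\mathbb R^d$, such as $\varphi(x)=x$.

**(A1)** There are $\rho,\mathsf L\ge1$ such that, for all sites $u,v$:

- $f_u,h_u,\varphi_u$ depend only on coordinates within distance $\rho$ of $u$. They are $C^4$, with partial derivatives of orders one to four bounded by $\mathsf L$.
- $\sigma_{uv}=0$ if $|u-v|>\rho$, and $|(\mathcal P_0)_{uv}|\le\mathsf L e^{-|u-v|/\rho}$.
- The entries of $f(0),h(0),\varphi(0),\mathcal M_0$ and $\sigma$ are bounded by $\mathsf L$.

The constant $\mathsf L$ need not be small. A site with $h_u=0$ is unobserved.

### 2.2 Mean-Field Ensemble Kalman–Bucy Filters

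Let $(\overline X_0,\overline W,\overline V)$ be an independent copy of $(X_0,W,V)$. The mean-field EnKBF is

$$d\overline X_t=f(\overline X_t)dt+\sigma d\overline W_t+K_t\Big(dY_t-\big[\lambda h(\overline X_t)+(1-\lambda)\eta_t(h)\big]dt-\kappa\,d\overline V_t\Big), \tag{2.1}$$

$$\eta_t=\mathrm{Law}(\overline X_t\mid Y),\qquad K_t=\mathrm{Cov}\big(\overline X_t,h(\overline X_t)\mid Y\big).$$

The vanilla filter has $(\lambda,\kappa)=(1,1)$, and the deterministic filter has $(\lambda,\kappa)=(\frac12,0)$. All results hold for both. Let $\mathcal P_t$ be the covariance of $\eta_t$. Well-posedness is recalled in Appendix A.1.

**(A2)** For some constant $\mathsf K$, almost surely $\sup_{t\le T}\|K_t\|\le\mathsf K$.

**Proposition 2.1.** *Assume (A1). Then (A2) always holds with a constant that may depend on $d$. It holds with a constant depending only on $(D,\rho,\mathsf L,T)$ in each of these cases:*

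*(a) $f$ and $h$ are affine;*

*(b) $h(x)=Cx$ with $C^\top C\ge\mathsf L^{-1}I$;*

*(c) $T\le T_0$, or $\nabla f+\nabla f^\top\le-\mu_0I$ everywhere, where $T_0,\mu_0>0$ depend only on $(D,\rho,\mathsf L)$.*

For example, (b) covers fully observed oscillators with $f_u(x)=J\sum_{|v-u|=1}\sin(x_v-x_u)$, for any $J$ and $T$.

From now on, $\mathsf C$ denotes a constant depending only on $(D,\rho,\mathsf L,\mathsf K,T)$ and on any subscript shown. It may change from line to line.

### 2.3 A Limitation of Sample Covariances

Take $f=0$, $\sigma=0$, $h(x)=x$, $\mathcal M_0=0$ and $T=1$. The filter mean is then $\mathcal P_0(I+\mathcal P_0)^{-1}Y_1$. Let $\mathcal U$ be any neighbourhood of $I$ among covariance matrices. It may be so small that (A1) holds throughout with $\rho=1$ and $\mathsf L=2$.

**Proposition 2.2.** *Fix the data and a site $o$. Suppose that a randomized algorithm accesses $\mathcal P_0$ only through $\tau$ independent draws from $\mathcal N(0,\mathcal P_0)$, where $\tau$ is an almost surely finite stopping time. Suppose that, for every $\mathcal P_0\in\mathcal U$, its output is unbiased for the filter mean at $o$ and has variance at most $\mathsf V\in(0,\infty)$. Then, when $\mathcal P_0=I$,*

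$$\mathbb E[\tau]\ge\frac1{32\mathsf V}\sum_{v\ne o}Y_{1,v}^2 .$$

For data from this model the right side has mean $(d-1)/(16\mathsf V)$. An EnKBF started from independent members uses the prior in exactly this way, with or without localization and inflation. The bound therefore applies to every randomization of such filters.

### 2.4 The Paired Ensemble Kalman–Bucy Filter

We need an estimate of the gain whose noise decays with distance. Let $\mathcal I=(\overline X_0-\mathcal M_0,\overline W,\overline V)$ be the Gaussian input of a particle. Take an independent copy $\widetilde{\mathcal I}$ and an independent uniform variable $\theta$ on $[0,1]$, and set

$$\mathcal I'=\theta\mathcal I+\sqrt{1-\theta^2}\,\widetilde{\mathcal I}.$$

Let $\overline X'$ solve (2.1) with input $\mathcal I'$ and the same data. With $A(x,K)=\nabla f(x)-\lambda K\nabla h(x)$, define

$$\dot\Gamma_t=A(\overline X_t,K_t)\Gamma_t+\Gamma_tA(\overline X'_t,K_t)^\top+Q+\kappa K_tK_t^\top,\qquad\Gamma_0=\mathcal P_0. \tag{2.2}$$

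This resembles the covariance equation of an extended Kalman filter. Linearizing along two correlated trajectories makes it exact on average, by the Gaussian covariance identity (see [16]).

**Lemma 2.1.** *Under (A1), $\mathcal P_t=\mathbb E[\Gamma_t\mid Y]$ and $K_t=\mathbb E[\Gamma_t\nabla h(\overline X'_t)^\top\mid Y]$.*

**Theorem 2.1.** *Assume (A1)–(A2). There is $\gamma>0$, depending only on $(D,\rho,\mathsf L,\mathsf K,T)$, such that almost surely, for all $t\le T$ and all $u,v$,*

$$|(\Gamma_t)_{uv}|+|(\mathcal P_t)_{uv}|+|(K_t)_{uv}|\le\mathsf Ce^{-\gamma|u-v|}.$$

Conversely, this bound on $K_t$ implies (A2) by Schur's test. Thus (A2) is exactly the condition for exponential localization of the gain.

Put $\omega_{uv}=e^{-\sqrt{|u-v|}}$. With the constants of Theorem 2.1 and $\mathsf R=\mathsf Ce^{1/(4\gamma)}$, we have $|(K_t)_{uv}|\le\mathsf R\omega_{uv}$. Fix a smooth compactly supported $\chi$ with $\chi(s)=s$ on $[-1,1]$, and define

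$$\mathcal C(B)_{uv}=\mathsf R\omega_{uv}\,\chi\big(B_{uv}/(\mathsf R\omega_{uv})\big).$$

This clipping stabilizes small ensembles. It does not change the limit, because $\mathcal C(K_t)=K_t$.

A *member* is a triple $z=(x,x',\Gamma)$, with statistic

$$g(z)=\big(\Gamma\nabla h(x')^\top,\ h(x),\ \varphi(x)\big).$$

Given a value $a=(a_K,a_h,a_\varphi)$ of the averaged statistic, put $K=\mathcal C(a_K)$ and let

$$\begin{aligned}
dx&=f(x)dt+\sigma d\overline W+K\big(dY-[\lambda h(x)+(1-\lambda)a_h]dt-\kappa\,d\overline V\big),\\
dx'&=f(x')dt+\sigma d\overline W'+K\big(dY-[\lambda h(x')+(1-\lambda)a_h]dt-\kappa\,d\overline V'\big),\\
d\Gamma&=\big[A(x,K)\Gamma+\Gamma A(x',K)^\top+Q+\kappa KK^\top\big]dt .
\end{aligned} \tag{2.3}$$

We abbreviate this as $dz=b(z,a)\,dU$, where $U_t=(t,Y_t,\overline W_t,\overline V_t,\overline W'_t,\overline V'_t)$. The initial value is $z_0=(\overline X_0,\overline X'_0,\mathcal P_0)$.

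Let $\Delta_l=T2^{-l}$ and $\lfloor t\rfloor_l=\Delta_l\lfloor t/\Delta_l\rfloor$. Fix a site $o$ and a radius $r\in\mathbb N_0\cup\{\infty\}$. Let $\Pi_r$ set to zero every vector or matrix entry with an index outside the window $\{u:|u-o|\le r\}$. The *paired EnKBF* has $N$ members with independent inputs $(\theta^i,\mathcal I^i,\widetilde{\mathcal I}^i)$ and follows the Euler scheme

$$z^i_t=\Pi_rz^i_0+\Pi_r\int_0^{\lfloor t\rfloor_l}b\Big(z^i_s,\frac1N\sum_{j=1}^Ng(z^j_s)\Big)dU^i_s. \tag{2.4}$$

Its output is $\eta_T^{l,N,r}(\varphi_o)=N^{-1}\sum_i\varphi_o(x^i_T)$.

### 2.5 Error-to-Cost Rate of the Paired EnKBF

We count arithmetic operations, scalar random draws, and evaluations of single entries of the data, the coefficients and their Jacobians. Only a window of radius $r+\mathsf C$ enters (2.4). Dense linear algebra on that window, including the initial Gaussian draws, costs at most

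$$\mathsf C\,N2^l(1+r)^{3D}. \tag{2.5}$$

**Theorem 2.2.** *Assume (A1)–(A2). For every $q\in[2,\infty)$, $l\ge0$, $N\ge1$, $r\le\infty$ and $o\in\mathcal V$,*

$$\big\|\eta_T^{l,N,r}(\varphi_o)-\eta_T(\varphi_o)\big\|_{L^q}\le\mathsf C_q\big(\Delta_l^{\beta}+N^{-1/2}+e^{-\sqrt r/4}\big),$$

*where $\beta=1/2$ in general and $\beta=1$ if $h$ is affine.*

The bound holds for $r=\infty$ and $N\ll d$. The window is needed only to save work.

## 3 Unbiased Estimation

### 3.1 General Problem

We seek $Z_o$ with $\mathbb E[Z_o\mid Y]=\eta_T(\varphi_o)$. Suppose that the conditional means of increments $\Xi_\iota$ sum to this target. The single-term estimator of [20] draws an index $\iota$ from a law $\pi$ and returns $\Xi_\iota/\pi(\iota)$; see [10] for multi-indices. Its second moment is $\sum_\iota\mathbb E[\Xi_\iota^2]/\pi(\iota)$. The task is to make the increments decay fast enough, uniformly in $d$.

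### 3.2 Strategy

Let $N_p=2^p$. For $p\ge1$, run (2.4) with $N_p$ members. Run it also on the even-numbered and the odd-numbered members separately, with the same inputs. This is the antithetic splitting of [2, 14, 15]. Set

$$S_{l,p,r}=\eta_T^{l,N_p,r}(\varphi_o)-\tfrac12\big[\eta_{T,\rm even}^{l,N_{p-1},r}+\eta_{T,\rm odd}^{l,N_{p-1},r}\big](\varphi_o),\qquad S_{l,0,r}=\eta_T^{l,1,r}(\varphi_o).$$

Again with common inputs, and with terms having a negative index set to zero, define

$$\Xi_{l,p,r}=S_{l,p,r}-S_{l-1,p,r}-S_{l,p,r-1}+S_{l-1,p,r-1}.$$

**Theorem 3.1.** *Assume (A1)–(A2). For all $l,p,r\in\mathbb N_0$ and $o\in\mathcal V$,*

$$\mathbb E[\Xi_{l,p,r}^2]\le\mathsf C\,\Delta_l\min\big\{N_p^{-4/3},\,e^{-\sqrt r/2}\big\}.$$

*If $h$ is affine, then also $\mathbb E[\Xi_{l,p,r}^2]\le\mathsf C\Delta_l^2$.*

We use the probability mass functions

$$\mathbb P_P(p)\propto2^{-21p/20},\qquad\mathbb P_R(r)\propto(1+r)^{-3D-2},$$

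$$\mathbb P_L(l)\propto\begin{cases}2^{-21l/20}&\text{if }h\text{ is affine},\\2^{-l}(l+1)\log^2(l+2)&\text{otherwise.}\end{cases}$$

> **Algorithm 1: Unbiased estimate of the mean-field EnKBF at site $o$**
>
> 1. **Sample** $(l,p,r)$ from $\mathbb P_L\otimes\mathbb P_P\otimes\mathbb P_R$, independently of the data.
> 2. **Simulate** the inputs of $N_p$ members near $o$, and compute $\Xi_{l,p,r}$ from at most twelve runs of (2.4).
> 3. **Output** $Z_o=\Xi_{l,p,r}/\big(\mathbb P_L(l)\mathbb P_P(p)\mathbb P_R(r)\big)$.

### 3.3 Discussion on Costs

**Theorem 3.2.** *Assume (A1)–(A2). For every site $o$,*

$$\mathbb E[Z_o\mid Y]=\eta_T(\varphi_o)\quad\text{almost surely},\qquad\mathbb E[Z_o^2]\le\mathsf C.$$

*Hence the average of $M$ independent runs on the same data has MSE at most $\mathsf C/M$.*

*(i) If $h$ is affine, one run has expected cost at most $\mathsf C$. MSE $\epsilon^2$ therefore has expected cost $\mathcal O(\epsilon^{-2})$.*

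*(ii) For general $h$ and every $\delta>0$, MSE $\epsilon^2$ costs $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\delta})$ in probability.*

*The constants depend on the model only through $(D,\rho,\mathsf L,\mathsf K,T)$. Estimating all sites multiplies the cost bounds by $d$.*

*Proof.* Weighted geometric means of the bounds in Theorem 3.1 give

$$\mathbb E[\Xi_{l,p,r}^2]\le\mathsf C\Delta_lN_p^{-6/5}e^{-\sqrt r/20}$$

in general, and $\mathbb E[\Xi_{l,p,r}^2]\le\mathsf C\Delta_l^{13/12}N_p^{-11/10}e^{-\sqrt r/22}$ for affine $h$. In either case the bound divided by $\mathbb P_L\mathbb P_P\mathbb P_R$ is summable. Thus $\mathbb E[Z_o^2]\le\mathsf C$, and $\mathbb E[Z_o\mid Y]=\sum\mathbb E[\Xi_{l,p,r}\mid Y]$ converges absolutely in $L^1$.

Given $Y$, each half ensemble has the law of an ensemble of size $N_{p-1}$. The sum over $l,p,r\le n$ therefore telescopes to $\mathbb E[\eta_T^{n,N_n,n}(\varphi_o)\mid Y]$. By Theorem 2.2 this tends to $\eta_T(\varphi_o)$.

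By (2.5), one run costs at most $\mathcal W=\mathsf C2^l2^p(1+r)^{3D}$. The factor $2^p(1+r)^{3D}$ has finite mean and is independent of $l$. For affine $h$, the factor $2^l$ also has finite mean, which proves (i).

Otherwise $\mathbb P(2^l>s)\le\mathsf C_\delta s^{-1}\log^{1+\delta}(2+s)$ for $s>0$. Conditioning on $(p,r)$ gives the same tail bound for $\mathcal W$. With probability tending to one, none of $M$ runs then costs more than $M^2$. Also $\mathbb E[\min(\mathcal W,M^2)]\le\mathsf C_\delta\log^{2+\delta}(2+M)$, so Markov's inequality gives (ii).

For the whole field, use the same $(l,p,r)$ at every site. ∎

**Remark 3.1.** The target $\eta_T$ is the mean-field EnKBF, which in nonlinear models generally differs from the optimal filter. The algorithm requires $\mathcal P_0$, the Jacobians of $f$ and $h$, and the a priori constant $\mathsf R$. For linear models (2.2) is the Riccati equation, so the gain involves no sampling.

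## 4 Conclusion

For smooth local models with bounded gain, the discretization, sampling and localization biases of a nonlinear EnKBF can all be removed at a cost per site independent of the dimension. The decisive change is to estimate the gain by a statistic whose error decays with distance.

Our constants grow rapidly with $T$, and we have not tested the method numerically. Time-uniform bounds remain open. It is also open whether (A2) holds uniformly in $d$ for all partially observed nonlinear models on long horizons. By Theorem 2.1, that is the same as asking whether their gains remain exponentially localized.

## Appendix A: Proofs

### A.1 The Mean-Field Filter

Matrices of range $\rho$ with bounded entries have bounded operator norm by Schur's test, as does $\mathcal P_0$. Subtract the conditional mean in (2.1) and apply Itô's formula. Since $2\lambda-\kappa=1$,

$$\tfrac d{dt}\operatorname{tr}\mathcal P_t=2\operatorname{tr}\mathrm{Cov}\big(\overline X_t,f(\overline X_t)\mid Y\big)+\operatorname{tr}Q-\operatorname{tr}(K_tK_t^\top)\le2\,\mathrm{Lip}(f)\operatorname{tr}\mathcal P_t+\operatorname{tr}Q. \tag{A.1}$$

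As $\|K_t\|\le\mathrm{Lip}(h)\operatorname{tr}\mathcal P_t$, the gain has a deterministic bound for each fixed $d$.

This gives well-posedness by the usual localization argument (compare [8, 12]). The coefficients are Lipschitz on balls of the norm $\mathbb E[|\cdot|^2\mid Y]^{1/2}$. Under the equivalent law for which $Y$ is Brownian, Picard iteration gives a unique solution up to the exit from each ball. The bound on the gain excludes explosion. In particular $\mathcal P_t$ and $K_t$ are continuous.

**Proof of Lemma 2.1.** Let $\mathcal D$ be the Malliavin derivative with respect to $\mathcal I$. For $F,G\in\mathbb D^{1,2}$ with chaos components $F_n,G_n$,

$$\mathbb E\langle\mathcal DF(\mathcal I),\mathcal DG(\mathcal I')\rangle=\int_0^1\sum_{n\ge1}n\theta^{n-1}\mathbb E[F_nG_n]\,d\theta=\mathrm{Cov}(F,G). \tag{A.2}$$

Condition on $Y$. Then $K_t$, $\eta_t(h)$ and $\int_0^tK_sdY_s$ are fixed continuous functions, and (2.1) has Lipschitz drift and additive noise. Let $\Phi_{t,s}$ be the propagator of $A(\overline X_t,K_t)$. The derivatives of $\overline X_t$ with respect to the standardized initial condition, $\overline W_s$ and $\overline V_s$ are $\Phi_{t,0}\mathcal P_0^{1/2}$, $\Phi_{t,s}\sigma$ and $-\kappa\Phi_{t,s}K_s$. Define $\Phi'$ in the same way from $\overline X'$. The matrix of inner products of $\mathcal D\overline X_t(\mathcal I)$ and $\mathcal D\overline X_t(\mathcal I')$ is

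$$\Phi_{t,0}\mathcal P_0\Phi_{t,0}'^\top+\int_0^t\Phi_{t,s}(Q+\kappa K_sK_s^\top)\Phi_{t,s}'^\top ds=\Gamma_t .$$

Now apply (A.2) and the chain rule. ∎

**Proof of Proposition 2.1.** The first assertion follows from (A.1). In this proof $c,c'$ depend only on $(D,\rho,\mathsf L)$.

(a) Here $\dot{\mathcal P}=\nabla f\,\mathcal P+\mathcal P\nabla f^\top+Q-KK^\top$. Dropping the last term in the variation of constants formula bounds $\|\mathcal P_t\|$, and $K_t=\mathcal P_t\nabla h^\top$.

(b) Let $G_t$ solve (2.2) with $\overline X'$ replaced by $\overline X$. It is the Malliavin matrix of $\overline X_t$, so the Gaussian Poincaré inequality gives $\mathcal P_t\le\mathbb E[G_t\mid Y]$.

Put $S=C^\top C$ and write $\widetilde B=S^{1/2}BS^{1/2}$. Let $F_t=S^{1/2}\nabla f(\overline X_t)S^{-1/2}$, so that $\|F_t\|\le c$. Set

$$y_t=\big(1+\|\widetilde{\mathcal P}_0\|+\|\widetilde Q\|\big)e^{(2c+1)t},\qquad H_t=y_tI-\widetilde G_t .$$

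Then $H_0\ge0$ and

$$\dot H=(F-\lambda\widetilde{\mathcal P})H+H(F-\lambda\widetilde{\mathcal P})^\top+\big[\dot yI-y(F+F^\top)-\widetilde Q\big]+\big[2\lambda y\widetilde{\mathcal P}-\kappa\widetilde{\mathcal P}^2\big].$$

The first bracket is positive semidefinite. Because $\kappa\le\lambda$, so is the second, up to the first time at which $\|\widetilde{\mathcal P}_t\|=2y_t$. That time is $Y$-measurable. Up to it we have $H_t\ge0$, and hence $\widetilde{\mathcal P}_t\le y_tI$. By continuity it is never reached. This bounds $K_t=\mathcal P_tC^\top$.

(c) Choose $c$ bounding $\|\mathcal P_0\|$, $\|\nabla f\|$ and $\|\nabla h\|$. Suppose that $\nabla f+\nabla f^\top\le\mu I$, which always holds with $\mu=2c$. While $\|K_t\|\le c(c+2)$, the upper right derivative of $\|\Gamma_t\|$ is at most $(\mu+c')\|\Gamma_t\|+c'$. Hence $\|\Gamma_t\|\le c+1$ if $T$ is small enough or $\mu$ is sufficiently negative. Lemma 2.1 then gives $\|K_t\|\le c(c+1)$, and continuity closes the argument. ∎

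**Proof of Theorem 2.1.** We use exponential conjugation in the manner of Combes and Thomas [9]. Identify functions on $\mathcal V$ with diagonal matrices and set

$$[B]_\gamma=\sup\big\{\|e^{\psi}Be^{-\psi}\|:\ \psi:\mathcal V\to\mathbb R\text{ is }\gamma\text{-Lipschitz}\big\}.$$

This norm is submultiplicative and invariant under transposition, and $|B_{uv}|\le[B]_\gamma e^{-\gamma|u-v|}$. The norm of $e^{\zeta\psi}Be^{-\zeta\psi}$ depends only on the real part of $\zeta\in\mathbb C$. The three-lines theorem therefore gives

$$[B]_{\gamma/2}^2\le\|B\|\,[B]_\gamma. \tag{A.3}$$

For $\gamma\le\gamma_0=1/(2\rho)$, Schur's test bounds the norm $[\cdot]_\gamma$ of $\mathcal P_0,Q,\nabla f$ and $\nabla h$.

By (A2), (2.2) and Gronwall's lemma, $\|\Gamma_t\|\le\mathsf M$ for a constant $\mathsf M$ of the same type as $\mathsf C$. Enlarge $\mathsf M$ so that $\mathsf M\ge1+[\mathcal P_0]_{\gamma_0}$. Let $G_\gamma(t)=\operatorname{ess\,sup}[\Gamma_t]_\gamma$, which is finite and continuous because $d<\infty$. Lemma 2.1 gives $[K_t]_\gamma\le\mathsf CG_\gamma(t)$. Hence, for a constant $c$ independent of $d$ and of $\gamma\le\gamma_0$,

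$$G_\gamma(t)\le G_\gamma(s)+c\int_s^t\big(1+G_\gamma(t')\big)^2dt' .$$

Put $t_*=\mathsf M/(c(1+4\mathsf M)^2)$. If $G_\gamma\le2\mathsf M$ on $[0,s]$, this inequality gives $G_\gamma\le4\mathsf M$ up to time $s+t_*$. By (A.3), $G_{\gamma/2}\le2\mathsf M$ up to that time. Induction yields $G_\gamma\le2\mathsf M$ on $[0,T]$ for $\gamma=\gamma_02^{-\lceil T/t_*\rceil}$. Lemma 2.1 transfers the bound to $\mathcal P_t$ and $K_t$. ∎

### A.2 Proof of Proposition 2.2

This is a sequential Cramér–Rao argument. Let $y$ be $Y_1$ with its entry at $o$ set to zero. We may assume that $y\ne0$, and that $\mathbb E[\tau]<\infty$ at $\mathcal P_0=I$. With $e_o$ the unit vector at $o$, take

$$\mathcal P_0=I+s(e_oy^\top+ye_o^\top),$$

which lies in $\mathcal U$ for small $s$. Let $\mathbb Q_s$ be the law of the algorithm's seed and its stopped sequence of draws. By Wald's identity,

$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_s)=\mathbb E[\tau]\big(s^2|y|^2/2+o(s^2)\big).$$

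The target changes by $\delta_s=s|y|^2/4+o(s)$. Let $Z$ be the output minus its mean under $\mathbb Q_0$. Then $\delta_s=\int Z\,(d\mathbb Q_s-d\mathbb Q_0)$, and Cauchy–Schwarz gives

$$\delta_s^2\le\int\big(\sqrt{d\mathbb Q_s}-\sqrt{d\mathbb Q_0}\big)^2\cdot2\int Z^2(d\mathbb Q_s+d\mathbb Q_0)\le\mathrm{KL}(\mathbb Q_0\|\mathbb Q_s)\,(4\mathsf V+2\delta_s^2).$$

Divide by $s^2$ and let $s\to0$. ∎

### A.3 Weighted Norms and Stability

Let $\nu$ be either $\nu_u=1$ or $\nu_u=e^{\sqrt{|u-o|}/4}$. For $q\in[2,\infty]$, a random vector $x$ and a random matrix $B$, put

$$\|x\|_{q,\nu}=\max_u\frac{\|x_u\|_{L^q}}{\nu_u},\qquad\|B\|_{q,\nu}=\max_{u,v}\frac{\|B_{uv}\|_{L^q}}{\omega_{uv}(\nu_u+\nu_v)}.$$

We omit $\nu$ when $\nu\equiv1$. The norm of a tuple, or of an ensemble $\mathbf z=(z^1,\dots,z^N)$, is the maximum over its components.

For sites $u,v,k$, let $s=\min(|u-k|,|k-v|)$. Since $\sqrt{s+s'}\le\sqrt{s'}+\sqrt s/2$ for $s'\ge s$,

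$$\omega_{uk}\omega_{kv}\le\omega_{uv}e^{-\sqrt s/2},\qquad\nu_k\le(\nu_u+\nu_v)e^{\sqrt s/4}.$$

Also $\sum_ke^{-\sqrt s/4}\le\mathsf C$ and $\sum_k\omega_{uk}\nu_k\le\mathsf C\nu_u$. For $1/q=1/m+1/q'$, Hölder's inequality therefore gives

$$\|BB'\|_{q,\nu}\le\mathsf C\min\big\{\|B\|_m\|B'\|_{q',\nu},\ \|B\|_{q',\nu}\|B'\|_m\big\}, \tag{A.4}$$

where $B'$ is a matrix or a vector.

Gronwall's lemma applied to (1.1) gives $\|h(X_t)\|_m\le\mathsf C\sqrt m$. Split an adapted integrand $\xi$ into its $dt$ coefficient $\xi^0$ and its remaining coefficients $\xi^1$. Substituting $dY=h(X)dt+dV$, and using (A.4) and the Burkholder–Davis–Gundy inequality, we obtain

$$\Big\|\int_s^t\xi\,dU\Big\|_{q,\nu}\le\mathsf C\int_s^t\big(\|\xi^0\|_{q,\nu}+\sqrt m\,\|\xi^1\|_{q',\nu}\big)dt'+\mathsf C\sqrt q\Big(\int_s^t\|\xi^1\|_{q,\nu}^2dt'\Big)^{1/2}. \tag{A.5}$$

**Notation.** We write $y=O_\nu(\alpha)$ if $\|y\|_{q,\nu}\le\mathsf C_q\alpha$ for every finite $q$, uniformly in time. For a family indexed by the level, we write $y=\mathbf O_\nu(\alpha)$ if

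$$y^l=O_\nu(\alpha)\quad(l\ge0),\qquad y^l-y^{l-1}=O_\nu(\alpha\Delta_l^{1/2})\quad(l\ge1).$$

By (A.5), an $O_\nu(\alpha)$ integrand contributes $O_\nu(\alpha\Delta_l^{1/2})$ over an interval of length at most $\Delta_l$. Consequently $\xi=\mathbf O_\nu(\alpha)$ implies $\int_0^{\lfloor t\rfloor_l}\xi^ldU=\mathbf O_\nu(\alpha)$.

For a deterministic probability vector $w$, define

$$\mathbf b_w(\mathbf z)^i=b\Big(z^i,\sum_jw_jg(z^j)\Big).$$

Let $\mathbf z^w$ be the scheme (2.4) with this coefficient. The subscript is dropped for uniform weights. Call an ensemble *tame* if, for all $i$ and all finite $q\ge2$,

$$\|\Gamma^i\|_\infty\le\mathsf C,\qquad\|x^i\|_q+\|x'^i\|_q\le\mathsf C\sqrt q .$$

Convex combinations of tame ensembles are tame.

**Lemma A.1.** *The schemes $\mathbf z^w$ are tame, uniformly in $t,l,N,r,w$. So are the mean-field members $\bar z^i=(\overline X^i,\overline X'^i,\Gamma^i)$.*

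*Proof.* Clipping, or Theorem 2.1, gives $\|K\|_\infty\le\mathsf C$, and hence $\|A(x,K)\|_\infty\le\mathsf C$. The equation for $\Gamma$ is linear with these coefficients, so (A.4) and Gronwall's lemma bound $\|\Gamma\|_\infty$. Apply (A.5) with $m=q$ and $q'=\infty$. It shows that $\phi(t)=\max_i(\|x^i_t\|_q+\|x'^i_t\|_q)$ satisfies $\phi(t)\le\mathsf C\sqrt q+\mathsf C\int_0^t\phi$. Apply Gronwall's lemma again. ∎

**Lemma A.2.** *Let $F$ be $g$, $b$ or $\mathbf b_w$.*

*(i) Suppose that $\zeta=O(1)$, $y_1=O_\nu(\alpha_1)$ and $y_j=O(\alpha_j)$ for $j\ge2$. Then $F(\zeta)=O(1)$ and, for $1\le k\le3$,*

$$\partial^kF(\zeta)[y_1,\dots,y_k]=O_\nu(\alpha_1\cdots\alpha_k).$$

*The same holds with $\mathbf O$ in place of $O$ for $k\le2$.*

*(ii) If $\mathbf z$ is tame and $1/q=1/m+1/q'$, then*

$$\|\partial\mathbf b_w^0(\mathbf z)[\mathbf y]\|_{q,\nu}\le\mathsf C\sqrt m\,\|\mathbf y\|_{q',\nu},\qquad\|\partial\mathbf b_w^1(\mathbf z)[\mathbf y]\|_{q,\nu}\le\mathsf C\|\mathbf y\|_{q,\nu}.$$

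*Proof.* Each $F$ is built from $f,h,\varphi,\nabla f,\nabla h$ and $\mathcal C$ by composition, sums, averages, transposition and matrix multiplication. The first five maps have finite range and bounded derivatives of orders one to three. For the clipping,

$$|\partial^k\mathcal C(B)[E_1,\dots,E_k]_{uv}|\le\mathsf C\omega_{uv}^{1-k}\prod_j|(E_j)_{uv}| .$$

So (i) holds for each of these maps by Hölder's inequality. The chain rule and (A.4) extend it to $F$. For the $\mathbf O$ statement, change the arguments from level $l-1$ to level $l$ one at a time, using $\partial^{k+1}F$ for the change in $\zeta$.

For (ii), the matrices $\Gamma,K,\nabla f,\nabla h$ are bounded in $\|\cdot\|_\infty$. Thus the variation $\delta K$ of the gain satisfies $\|\delta K\|_{q,\nu}\le\mathsf C\|\mathbf y\|_{q,\nu}$. The only terms with an unbounded factor are the drift term $\delta K[\lambda h(x)+(1-\lambda)a_h]$ and its primed version. These are bounded by (A.4) and tameness. ∎

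For tame adapted ensembles $\mathbf z,\tilde{\mathbf z}$, define the linear map

$$\mathcal A_t=\int_0^1\partial\mathbf b_w\big(s\mathbf z_t+(1-s)\tilde{\mathbf z}_t\big)ds .$$

It satisfies $\mathcal A_t[\mathbf z_t-\tilde{\mathbf z}_t]=\mathbf b_w(\mathbf z_t)-\mathbf b_w(\tilde{\mathbf z}_t)$.

**Lemma A.3.** *Let $\mathbf y$ be adapted, with $\sup_t\|\mathbf y_t\|_q<\infty$ for every finite $q$. Suppose that*

$$\mathbf y_t=\Pi_r\int_0^{\lfloor t\rfloor_l}\mathcal A_s[\mathbf y_s]\,dU_s+\mathbf e_t. \tag{A.6}$$

*(i) If $\mathbf e=O_\nu(\alpha)$, then $\mathbf y=O_\nu(\alpha)$.*

*(ii) If (A.6) holds at every level, with $\mathbf z,\tilde{\mathbf z}=\mathbf O(1)$ and $\mathbf e=\mathbf O_\nu(\alpha)$, then $\mathbf y=\mathbf O_\nu(\alpha)$.*

*Proof.* (i) We iterate through a scale of moments, as in Ovsyannikov's method [19]. Fix $q_0\ge2$ and let $\phi_q(t)=\sup_{s\le t}\|\mathbf y_s\|_{q,\nu}$. For $q_0\le q<q'\le2q_0$ and $1/q=1/m+1/q'$, Lemma A.2(ii) and (A.5) give

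$$\phi_q(t)\le\mathsf C_{q_0}\Big(\alpha+\sqrt m\int_0^t\phi_{q'}+\Big(\int_0^t\phi_q^2\Big)^{1/2}\Big).$$

The first two terms are nondecreasing in $t$. Squaring and applying Gronwall's lemma therefore removes the third, at the price of a larger constant.

Iterate the resulting inequality with $m_j=6q_0j^{3/2}$ and $1/q_j=1/q_{j-1}-1/m_j$. Since $\sum_j1/m_j\le1/(2q_0)$, every $q_j$ is at most $2q_0$. The first $j$ factors $\sqrt{m_1},\dots,\sqrt{m_j}$ contribute $(6q_0)^{j/2}(j!)^{3/4}$, and the time integrals contribute $T^j/j!$. Thus, for every $k$,

$$\phi_{q_0}(T)\le\alpha\sum_{j<k}\mathsf C_{q_0}^{j+1}(j!)^{-1/4}+\mathsf C_{q_0}^k(k!)^{-1/4}\phi_{2q_0}(T).$$

Let $k\to\infty$.

(ii) By (i), both $\mathbf y^l$ and $\mathcal A^l[\mathbf y^l]$ are $O_\nu(\alpha)$. By Lemma A.2(i), $(\mathcal A^l-\mathcal A^{l-1})[\mathbf y^{l-1}]=O_\nu(\alpha\Delta_l^{1/2})$. Subtracting the equations at the two levels gives

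$$\mathbf y^l_t-\mathbf y^{l-1}_t=\Pi_r\int_0^{\lfloor t\rfloor_{l-1}}\mathcal A^l_s[\mathbf y^l_s-\mathbf y^{l-1}_s]\,dU_s+O_\nu(\alpha\Delta_l^{1/2}).$$

Apply (i) again. ∎

### A.4 Strong Error

**Time step.** The difference $\mathbf z^{w,l}-\mathbf z^{w,l-1}$ satisfies (A.6) at level $l-1$. The remainder is an integral over $[\lfloor t\rfloor_{l-1},\lfloor t\rfloor_l]$, and so is $O(\Delta_l^{1/2})$. Hence, uniformly in $r,N,w$,

$$\mathbf z^w=\mathbf O(1). \tag{A.7}$$

Now let $h$ be affine and the weights uniform. Put $t_k=k\Delta_l$. The process $\mathbf z^l_{\lfloor t\rfloor_{l-1}}$ satisfies the scheme of level $l-1$ up to the remainder

$$\mathbf e_t=\Pi_r\sum_{k\text{ odd},\ t_{k+1}\le t}\big[\mathbf b(\mathbf z^l_{t_k})-\mathbf b(\mathbf z^l_{t_{k-1}})\big](U_{t_{k+1}}-U_{t_k}).$$

Because $\nabla h$ is constant, $\mathbf b^1$ depends only on the matrices $\Gamma^i$, which change by $O(\Delta_l)$ in one step. By (A.5), its contribution to $\mathbf e_t$ is $O(\Delta_l)$.

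For the drift, write $\mathbf z^l_{t_k}-\mathbf z^l_{t_{k-1}}=\mathbf n_k+O(\Delta_l)$. Here $\mathbf n_k=O(\Delta_l^{1/2})$ collects the Brownian increments, including that of $V$ in $Y$. By Taylor's formula the drift contributes

$$\Delta_l\,\Pi_r\sum_k\partial\mathbf b^0(\mathbf z^l_{t_{k-1}})[\mathbf n_k]+O(\Delta_l).$$

The summands are martingale differences of size $O(\Delta_l^{1/2})$. Burkholder's inequality, applied to each entry, makes their sum $O(1)$. So $\mathbf e=O(\Delta_l)$, and Lemma A.3(i) gives

$$\mathbf z^l_T-\mathbf z^{l-1}_T=O(\Delta_l)\qquad\text{for affine }h. \tag{A.8}$$

**Window.** Write $\mathbf z^{(r)}$ for the scheme with radius $r$ and uniform weights, and take $\nu_u=e^{\sqrt{|u-o|}/4}$. The difference $\mathbf z^{(\infty)}-\mathbf z^{(r)}$ satisfies (A.6) with $\mathbf e=(I-\Pi_r)\mathbf z^{(\infty)}$. Every nonzero entry of $\mathbf e$ has an index at which $\nu\ge e^{\sqrt r/4}$. By (A.7), $\mathbf e=\mathbf O_\nu(e^{-\sqrt r/4})$. Lemmas A.3(ii) and A.2(i) give

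$$g(z^{i,(\infty)})-g(z^{i,(r)})=\mathbf O_\nu(e^{-\sqrt r/4}). \tag{A.9}$$

Since $\nu_o=1$, this bounds the change in the output at $o$.

**Proof of Theorem 2.2.** Take $r=\infty$, and drive the mean-field members $\bar{\mathbf z}$ by the same inputs as the scheme. By Lemma 2.1 and $\mathcal C(K_t)=K_t$, they solve

$$d\bar z^i=b(\bar z^i,\bar a_t)\,dU^i,\qquad\bar a_t=\mathbb E[g(\bar z^1_t)\mid Y].$$

They are i.i.d. given $Y$, and $g(\bar z^i_t)=O(1)$. The Marcinkiewicz–Zygmund inequality, applied conditionally to each entry, gives

$$N^{-1}\sum_ig(\bar z^i_t)-\bar a_t=O(N^{-1/2}).$$

In particular, the sampling error in entry $(u,v)$ of the gain is of order $\omega_{uv}N^{-1/2}$. This is the step that fails for a sample covariance.

It follows that $\mathbf z^l-\bar{\mathbf z}$ satisfies (A.6) with $\mathbf e=O(N^{-1/2}+\Delta_l^{1/2})$, and so obeys the same bound. For affine $h$, use this bound at a level $l'>l$, sum (A.8) from $l+1$ to $l'$, and let $l'\to\infty$. This gives $O(N^{-1/2}+\Delta_l)$ at time $T$. Finally, (A.9) accounts for finite $r$. ∎

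### A.5 Proof of Theorem 3.1

Fix $r$ and $N=2^p$ with $p\ge1$. Let $\varepsilon_i=(-1)^i$ and consider the weights

$$w^0_i=1/N,\qquad w^\pm_i=(1\pm\varepsilon_i)/N .$$

Denote the corresponding schemes by $\mathbf z^0,\mathbf z^\pm$, and their weighted averages of $g$ by $a^0,a^\pm$. Under $w^\pm$, the members with positive weight form an autonomous half ensemble. Hence $S_{l,p,r}$ is the $\varphi_o$ entry of $a^0_T-\frac12(a^+_T+a^-_T)$.

We use the following symmetrization bound. If $I$ is an even number of consecutive indices and $(\xi_i)_{i\in I}$ are exchangeable real variables, then

$$\Big\|\sum_{i\in I}\varepsilon_i\xi_i\Big\|_{L^q}\le\mathsf C_q|I|^{1/2}\max_i\|\xi_i\|_{L^q}. \tag{A.10}$$

Indeed, swapping each consecutive pair independently with probability $1/2$ preserves the law and attaches an independent sign to each pair difference. Khintchine's and Minkowski's inequalities then give (A.10). We apply it to each entry of a process and of its level difference.

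**Step 1: changing the weights.** Suppose that $\sum_i(w'_i-w_i)g(z^{i,w})=\mathbf O(\alpha)$. By Lemma A.2(i), $\mathbf b_{w'}(\mathbf z^w)-\mathbf b_w(\mathbf z^w)=\mathbf O(\alpha)$. Therefore $\mathbf z^{w'}-\mathbf z^w$ satisfies (A.6), for the weights $w'$, with remainder $\mathbf O(\alpha)$. By Lemma A.3(ii) it is $\mathbf O(\alpha)$.

By (A.7) we may always take $\alpha=\sum_i|w'_i-w_i|$. For $w=w^0$ and $w'=w^\pm$, the members of $\mathbf z^0$ are exchangeable, so (A.10) allows $\alpha=N^{-1/2}$. Thus

$$\mathbf z^{w'}-\mathbf z^w=\mathbf O\Big(\sum_i|w'_i-w_i|\Big),\qquad\mathbf z^\pm-\mathbf z^0=\mathbf O(N^{-1/2}). \tag{A.11}$$

**Step 2: a second cancellation.** We claim that

$$s^\pm:=\frac1N\sum_i\varepsilon_i\big[g(z^{i,\pm})-g(z^{i,0})\big]=\mathbf O(N^{-2/3}). \tag{A.12}$$

The members of $\mathbf z^+$ are not exchangeable, so we restore symmetry one block at a time. A related blocking argument appears in [3].

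Split the indices into consecutive blocks of length $n=2^{\lceil p/3\rceil}$. For a block $I$, let $w^I$ equal $1/N$ on $I$ and $w^+$ elsewhere. This is a probability vector; let $\mathbf z^I$ be its scheme. By (A.11),

$$\mathbf z^I-\mathbf z^+=\mathbf O(n/N),\qquad\mathbf z^I-\mathbf z^0=\mathbf O(N^{-1/2}).$$

Both $w^I$ and $w^0$ are constant on $I$. So the differences $g(z^{i,I})-g(z^{i,0})$, $i\in I$, are exchangeable, jointly over the levels. By (A.10) their signed sum is $\mathbf O(\sqrt{n/N})$. Replacing $z^{i,+}$ by $z^{i,I}$ in each of the $N/n$ blocks gives

$$s^+=\mathbf O\big(n/N+(nN)^{-1/2}\big)=\mathbf O(N^{-2/3}).$$

The proof for $s^-$ is the same.

**Step 3: the antithetic difference.** Put $\mathbf y=\mathbf z^++\mathbf z^--2\mathbf z^0$. We have

$$a^\pm=\frac1N\sum_ig(z^{i,\pm})\pm\frac1N\sum_i\varepsilon_ig(z^{i,0})\pm s^\pm .$$

By (A.10)–(A.12), $a^\pm-a^0=\mathbf O(N^{-1/2})$. In the sum $a^++a^-$ the middle terms cancel. Expand $g$ about $z^{i,0}$. The quadratic remainders are $\mathbf O(N^{-1})$ by Lemma A.2(i) and (A.11), so

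$$a^++a^--2a^0=\frac1N\sum_i\partial g(z^{i,0})[y^i]+\mathbf O(N^{-2/3}). \tag{A.13}$$

Expand $b$ about $(z^{i,0},a^0)$ in the same way, and insert (A.13). This gives

$$\mathbf b_{w^+}(\mathbf z^+)+\mathbf b_{w^-}(\mathbf z^-)-2\mathbf b_{w^0}(\mathbf z^0)=\partial\mathbf b_{w^0}(\mathbf z^0)[\mathbf y]+\mathbf O(N^{-2/3}).$$

Thus $\mathbf y$ satisfies (A.6) with $\mathbf z=\tilde{\mathbf z}=\mathbf z^0$ and remainder $\mathbf O(N^{-2/3})$. By Lemma A.3(ii) and (A.13), $a^++a^--2a^0=\mathbf O(N^{-2/3})$. Hence

$$\|S_{l,p,r}-S_{l-1,p,r}\|_{L^2}\le\mathsf C\Delta_l^{1/2}N_p^{-2/3}.$$

For $p=0$ this follows from (A.7).

**Step 4: conclusion.** Applying the last bound at radii $r$ and $r-1$ gives $\|\Xi_{l,p,r}\|_{L^2}\le\mathsf C\Delta_l^{1/2}N_p^{-2/3}$.

For $r\ge1$, apply (A.9) at radii $r$ and $r-1$ to the full ensemble and to each half. This gives $\|\Xi_{l,p,r}\|_{L^2}\le\mathsf C\Delta_l^{1/2}e^{-\sqrt r/4}$. For $r=0$ this is implied by the previous bound.

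For affine $h$ and $l\ge1$, applying (A.8) to each ensemble gives $\|\Xi_{l,p,r}\|_{L^2}\le\mathsf C\Delta_l$. For $l=0$ it follows from Lemma A.1. ∎
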